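# Boundedness thresholds for random projections of the distance geometry problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces the edge equations of a distance geometry instance on $n$ vertices by $k$ Gaussian linear combinations of them. We ask how large $k$ must be before the projected equations impose any bound on the error of their solutions. For graphs whose minimum degree grows faster than $\ln^3 n$, we prove that $(\kappa+\epsilon)n$ combinations suffice with high probability, in all dimensions at once. Here $\kappa\in(2,3)$ is the value of an explicit variational problem, numerically about $2.63$. If the graph is also nearly regular, this is sharp: with $(\kappa-\epsilon)n$ combinations and in any dimension $K\ge \mathcal C/\epsilon^2$, every choice of edge weights admits projected solutions of arbitrarily large error. For arbitrary graphs without isolated vertices, the same failure occurs in every dimension when $k$ is below a small constant times $n$.

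## 1 Introduction

We study the number of constraints that a Random Projection (RP) of the Distance Geometry Problem (DGP) has to retain.

An instance consists of a dimension $K$ and a simple graph $G=(V,E)$ with edge weights $d\ge0$. The graph has $n$ vertices and $m$ edges, and we always assume that no vertex is isolated. Let $b=(d_{ij}^2)\in\mathbb R^m$ and, for $x\in\mathbb R^{n\times K}$, let $\ell(x)=(\|x_i-x_j\|^2)_{\{i,j\}\in E}$. The DGP asks for a solution of $\ell(x)=b$. Liberti, Manca and Poirion [8] replace this system by the *projected DGP*

$$T\ell(x)=Tb, \tag{1}$$

where $T$ is a random $k\times m$ matrix. They also use its Semidefinite Programming (SDP) relaxation

$$T\ell(X)=Tb,\qquad X\succeq0, \tag{2}$$

where $\ell(X)_{ij}=X_{ii}-2X_{ij}+X_{jj}$. In this paper $T$ has independent $\mathsf N(0,1)$ entries. The *error* of a solution is $\|\ell-b\|$.

The error estimate [8, Thm. 1] is proved for solutions that lie in a prescribed $\ell_1$-ball. Eq. (1) contains no such constraint, so we ask when the projected equations bound the error by themselves. We call $T$ *blind in dimension $K$* if, for every $d$, Eq. (1) has solutions of arbitrarily large error. Blindness for the SDP is defined in the same way.

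Let $D$ be the minimum degree, let $p_i=\deg(i)^{-1/2}$, and define the *irregularity*

$$\iota=\sum_{\{i,j\}\in E}(p_i-p_j)^2.$$

This equals $n$ minus twice the Randić index of $G$. A sequence of graphs is *nearly regular* if $\iota=o(n)$. Examples are regular graphs, and distance-cutoff graphs on uniform random points of a cube when the cutoff tends to zero and the expected degree grows faster than $\ln n$.

Suppose that $D/\ln^3n\to\infty$. We show that the SDP stops being blind at $k\le(\kappa+o(1))n$, with equality exactly for nearly regular graphs (Theorem 2 and Proposition 4). No expansion is assumed. For nearly regular graphs, the nonconvex Eq. (1) has the same threshold to within $\epsilon n$ once $K\ge\mathcal C/\epsilon^2$ (Theorem 6). We also prove a linear lower bound for every graph and every $K$ (Theorem 7).

Throughout, $\mathcal C$ denotes universal constants, and "whp" means with probability tending to one as $n\to\infty$.

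### 1.1 Some results about projected formulations

Error bounds for projected conic programs over a bounded domain are given in [9]. Dey and Xu [4] control optimal values through a chaining functional of the image of the domain. Neither result decides whether Eq. (1) or Eq. (2) is bounded. Rank transitions for projected linear programs appear in [16].

Transitions in Gaussian conic problems occur at a statistical dimension [1, 6], so the difficulty is to compute that dimension. For isotropic Gaussian constraint matrices it is $n(n+1)/4$ (see [1, 14]). The same asymptotic threshold was recently established for ellipsoid fitting [12].

The constraint matrices of Eq. (2) are instead Gaussian Laplacians, whose extreme eigenvalues carry a logarithmic factor coming from the diagonal [2]. For the complete graph, a bound of order $n$ is nevertheless easy. A nonzero Euclidean distance matrix has zero trace and one positive eigenvalue, so its nuclear norm is at most twice its Frobenius norm. This gives the bound $(8+o(1))n$. Related estimates for denoising complete distance matrices are in [17]. To our knowledge, the sharp constant was not known even for the complete graph.

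### 1.2 Some results about Gaussian matrices

Let $A\subset\mathbb R^m$ be compact, with radius $\rho=\max_{v\in A}\|v\|$ and width $w(A)=\mathbb E\max_{v\in A}\langle g,v\rangle$, where $g$ is standard Gaussian. Let $\mathbb B$ denote the unit ball. By Gordon's inequalities [5, 6] and Gaussian concentration, each of the following holds with probability at least $1-e^{-u^2/2}$.

- **(G1)** $\max_{v\in A}\|Tv\|\le w(A)+\rho(\sqrt k+u)$.
- **(G2)** If $A$ is convex, then $TA\supseteq\big(w(A)-\rho(\sqrt k+u)\big)\mathbb B$, provided this radius is positive.
- **(G3)** If $A$ lies on the unit sphere, then $\min_{v\in A}\|Tv\|\ge\sqrt{k-1}-w(A)-u$.

We also use two facts about symmetric matrices of order at most $n$.

- **(H)** Let $Y_i\succeq0$ be deterministic, with $\|Y_i\|\le\tau$ and $\|\sum_iY_i\|=O(1)$. If the $u_i$ are independent, centred and uniformly bounded, then whp $\|\sum_iu_iY_i\|=O(\sqrt{\tau\ln n})$. This follows from the matrix Hoeffding inequality [15].
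- **(F)** Let $Y$ have centred jointly Gaussian entries. Let $\sigma^2=\|\mathbb EY^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. For every deterministic $\Gamma\succ0$, with probability at least $1-1/n$,
$$Y\preceq\Gamma^{-1}+\mathbb E[Y\Gamma Y]+\mathcal C\sqrt{\sigma v}\,(\ln n)^{3/4}I.$$

Fact (F) is the inequality of Bandeira, Boedihardjo and van Handel combined with Lehner's formula [3, Cor. 2.2 and Lemma 2.4]. One applies them to $Y+\lambda I-\Gamma^{-1}-\mathbb E[Y\Gamma Y]$ with $\lambda$ large.

## 2 Computing the statistical dimension

For $e=\{i,j\}$ let $a_e=\mathbf e_i-\mathbf e_j$. Then $\ell(X)_e=a_e^\top Xa_e$, and the adjoint of $\ell$ is the Laplacian $L(y)=\sum_ey_ea_ea_e^\top$. The cone $\mathcal E=\{\ell(X)\mid X\succeq0\}$ is closed, because $L(\mathbf 1)$ is positive definite on the span of the $a_e$.

Let $\Pi$ be the projection onto $\mathcal E$. The statistical dimension of $\mathcal E$ is $\delta=\mathbb E\|\Pi g\|^2$. Since $\Pi$ is 1-Lipschitz,

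$$\sqrt{\delta-1}\le w(\mathcal E\cap\mathbb B)=\mathbb E\|\Pi g\|\le\sqrt\delta$$

when $\delta\ge1$. Lower and upper bounds on $\delta$ will come, respectively, from

$$\|\Pi g\|^2=\max_{v\in\mathcal E}\big(2\langle g,v\rangle-\|v\|^2\big),\qquad\quad L(g)\preceq L(y)\ \Rightarrow\ \|\Pi g\|\le\|y\|. \tag{3}$$

Define $B:\mathbb R^n\to\mathbb R^m$ by $(Bu)_{ij}=p_iu_i+p_ju_j$. Then $B^\top B=I+S$, where $S$ is the normalized adjacency matrix, with entries $p_ip_j$ on the edges. We have $\|S\|\le1$ and $\operatorname{tr}S^2\le n/D$. The vector $\beta=S\mathbf 1$ has $\|\beta\|^2\le n$, and hence

$$\sum_i(\beta_i-1)=-\iota,\qquad\sum_i(\beta_i-1)^2\le2\iota. \tag{4}$$

Diagonal matrices $X$ show that $Bu\in\mathcal E$ for $u\ge0$. Taking $u=\frac12(B^\top g)_+$ in Eq. (3) gives, for every graph,

$$\delta\ge\tfrac12\,\mathbb E\|(B^\top g)_+\|^2=n/4. \tag{5}$$

We now define the constant. Let $\zeta\sim\mathsf N(0,1)$. Over nonnegative square-integrable functions $r=r(\zeta)$, put

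$$\kappa=\max_r\Big(2\,\mathbb E[\zeta r]+4\sqrt{\mathbb Er}\ \mathbb E\sqrt r-\mathbb Er^2-(\mathbb Er)^2\Big). \tag{6}$$

**Lemma 1.** *The maximum is attained at a positive function $r$. Put $\alpha=\mathbb Er$, $\mu=\sqrt{r/\alpha}$ and $\gamma=\alpha-\mathbb E\mu$. Then*

$$r=\zeta+\mu^{-1}-\gamma,\quad\ \mathbb E\mu^{-1}=\alpha+\gamma,\quad\ \operatorname{Cov}(r,\mu^{-1})=-2\alpha\gamma,\quad\ \kappa=\operatorname{Var}r+2\alpha^2. \tag{7}$$

*Moreover $2<\kappa<3$, $\alpha\ge1$, $0<4\alpha\gamma\le1$ and $\operatorname{Var}\mu^{-1}\le1$, and $\mu$ has moments of all positive orders.*

*Proof.* The functional is concave, continuous and at most $6\|r\|_{L^2}-\|r\|_{L^2}^2$, so it has a maximizer. Its value at $r=1$ is $2$, so $\alpha>0$. The infinite slope of the square root at zero then forces $r>0$ almost surely.

Variations $r(1+\tau\varphi)$ with $\varphi$ bounded give the first identity. Taking expectations gives the second, and $r/\mu=\alpha\mu$ gives the third. The choice $\varphi=1$ gives the fourth.

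By the first identity, $\mu$ is not constant. Thus $\mathbb E\mu<1<\mathbb E\mu^{-1}$, and $\gamma>0$. Also $2\alpha=\mathbb E(\mu+\mu^{-1})\ge2$, so $\kappa>2$. Next,

$$\kappa<2\sqrt{\operatorname{Var}r}-\operatorname{Var}r+4\alpha-2\alpha^2\le3,\qquad 1=\operatorname{Var}\zeta=\operatorname{Var}r+\operatorname{Var}\mu^{-1}+4\alpha\gamma.$$

Finally, $r\le|\zeta|+1$ wherever $\mu\ge1$. □

**Theorem 2.** *If $D/\ln^3n\to\infty$, then*

$$\kappa n-54\,\iota-o(n)\ \le\ \delta\ \le\ \kappa n-\iota/8+o(n).$$

*The lower bound requires only $D\to\infty$.*

For both bounds, we first separate the diagonal of $L(g)$ from the rest. Let $h$ be standard Gaussian on $\ker B^\top$, so that $\sum_{j\sim i}h_{ij}=0$ for all $i$. From now on $\zeta$ is a standard Gaussian vector in $\mathbb R^n$, independent of $h$.

Take a singular value decomposition $B=\sum_s\sqrt{1+\lambda_s}\,u_sv_s^\top$, where $\lambda_s$ runs over the eigenvalues of $S$ other than $-1$. Then $g=h+\sum_s\langle v_s,\zeta\rangle u_s$ is standard Gaussian, and

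$$\mathbb E\|g-(h+B\zeta)\|^2=\sum_s\big(1-\sqrt{1+\lambda_s}\big)^2\le\operatorname{tr}S^2\le n/D. \tag{8}$$

We may therefore work with $h+B\zeta$ in place of $g$.

### 2.1 A realization built from paths

We prove the lower bound using sums over self-avoiding paths, in the spirit of [11] and of the local SDP solutions in [13].

First we pass to a subgraph in which nearby degrees are comparable. Give the edge $\{i,j\}$ mass $p_i^2+p_j^2$. Delete the edges with $p_i/p_j\notin[\frac12,2]$, which have total mass at most $5\iota$. Then repeatedly delete any vertex that retains less than a tenth of its original edges.

Each vertex deletion removes mass at most $\frac12$. If $q$ vertices are deleted, the total mass removed therefore lies between $q$ and $5\iota+q/2$, so it is at most $10\iota$. The remaining graph $G'=(V',E')$ satisfies

$$\sum_{\{i,j\}\in E'}2p_ip_j\ge n-11\iota. \tag{9}$$

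Its degrees $d'_i$ are at least $D/10$, and those of adjacent vertices differ by a factor of at most $40$.

Let $h'$ be an independent standard Gaussian on the range of $B$. Then $g'=h+h'$ is standard Gaussian and independent of $\zeta$. Give a self-avoiding path $(i_0,\dots,i_s)$ of $G'$ the weight

$$\prod_{l=0}^s\mu(\zeta_{i_l})\ \prod_{l=0}^{s-1}\frac{-g'_{i_li_{l+1}}}{\sqrt{d'_{i_l}}}.$$

Fix an integer $J$, on which implicit constants may depend, and write $r_i=r(\zeta_i)$. For $i\in V'$, let $z_{iv}$ be $\sqrt{\alpha/J}$ times the total weight of the paths from $i$ to $v$ with $0\le s<J$. For $i\notin V'$, let $z_i=\sqrt{r_i}\,\mathbf e_i$. We claim that $X=zz^\top$ satisfies

$$\mathbb E(X_{ii}-r_i)^2=O(1/D),\qquad\mathbb EX_{ij}^2=O(1/D)\quad(i\ne j). \tag{10}$$

Only vertices of $V'$ need attention. Expand $X_{ij}^2$ over two pairs of paths, where the paths of each pair start at $i$ and $j$ and have a common endpoint. A term has nonzero expectation only if every edge is used an even number of times. If the total length is $2s$, this expectation is $O((d'_i)^{-s})$, and the union of the paths is connected and has at most $s+1$ vertices. For $i\ne j$ two of these vertices are prescribed, which leaves $O((d'_i)^{s-1})$ terms. This proves the second estimate.

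For $i=j$, the same count disposes of all terms except those whose union is a tree with every edge used exactly twice. In such a term, each pair consists of one path taken twice, and the two paths meet only at $i$. Two independent random walks of fixed lengths from $i$ are self-avoiding and meet only at $i$ with probability $1-O(1/D)$. Since $\mathbb E\mu^2=1$, we get $\mathbb EX_{ii}^2=\mathbb Er^2+O(1/D)$. With a single pair of paths we likewise get $\mathbb E[X_{ii}r_i]=\mathbb Er^2+O(1/D)$. This proves Eq. (10).

Now let $\{i,j\}\in E'$. All terms of $-g'_{ij}X_{ij}$ have nonnegative expectation. Keep only those in which one path is the edge $\{i,j\}$ followed by the other path. Since $d'_i\le\deg(i)$, this gives

$$\mathbb E[-g'_{ij}X_{ij}]\ge\alpha\,\mathbb E\mu\,\big(1-1/J-O(1/D)\big)(p_i+p_j). \tag{11}$$

For edges outside $E'$ the expectation is zero.

Consider the realization $x_i=\sqrt{p_i}\,z_i$. We have $\ell(x)=B\operatorname{diag}(X)+\xi$, where $\xi_{ij}=-2\sqrt{p_ip_j}\,X_{ij}$. By Eq. (10), both $\mathbb E\|\xi\|^2$ and $\mathbb E\|\ell(x)-Br\|^2$ are $O(n/D)$. Consequently

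$$\mathbb E\|\ell(x)\|^2\le n(\mathbb Er^2+\alpha^2)+o(n),\qquad\mathbb E\langle B\zeta,\ell(x)\rangle=n\,\mathbb E[\zeta_1r_1]+o(n).$$

Moreover $\langle h,\ell(x)\rangle=\langle g'-h',\xi\rangle$ and $\mathbb E\|h'\|^2\le n$. Eqs. (9) and (11), with $p_i+p_j\ge2\sqrt{p_ip_j}$, then give

$$\mathbb E\langle h,\ell(x)\rangle\ge2\alpha\,\mathbb E\mu\,(n-11\iota-n/J)-o(n).$$

By Eqs. (3) and (8), $\delta\ge\kappa n-4\alpha\,\mathbb E\mu\,(11\iota+n/J)-o(n)$. Since $\alpha\,\mathbb E\mu\le\sqrt{3/2}$ and $J$ is arbitrary, the lower bound follows.

### 2.2 A dual certificate

The upper bound rests on the next lemma. Put $\beta'_i=\min(\beta_i,3)$.

**Lemma 3.** *Assume $D/\ln^3n\to\infty$, and fix $C_0,\epsilon>0$. Let the pairs $(\mu_i,t_i)$ be independent of each other and of $h$. Suppose that $1/C_0\le\mu_i\le C_0$, $|t_i|\le C_0$, and*

$$t_i+\gamma\beta_i'\ge1/\mu_i,\qquad\mathbb Et_i\ge\mathbb E\mu_i+\gamma,\qquad\gamma\,\mathbb E\mu_i\le0.3.$$

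*Then whp there is $y\in\mathbb R^m$ with $\|y\|\le\epsilon\sqrt n$ and $L(h)\preceq L(Bt+y)$.*

*Proof.* Fix a small $\eta>0$. Implicit constants may depend on $\eta$ and $C_0$.

*Step 1: coordinates.* Let $\omega=B\mathbf 1$, so that $\|\omega\|^2\le2n$. Put $n_i=\sum_{j\sim i}\omega_{ij}=(1+\beta_i)/p_i$. We write quadratic forms in $x\in\mathbb R^n$ as matrices in the variables $z_i=\sqrt{n_i}\,x_i$. This congruence does not affect the conclusion. In the new coordinates, $a_e=n_i^{-1/2}\mathbf e_i-n_j^{-1/2}\mathbf e_j$ and $\|a_e\|^2\le\omega_e$.

The matrix $N=L(\omega)$ has unit diagonal, and $N\preceq2I$. Since $\omega_{ij}/n_j\le2/D$, we have $\|N-I\|_F^2\le2n/D$. Let $\mathcal V$ be the range of $N$. Matrices supported on $\mathcal V$ are inverted on $\mathcal V$.

Let $\bar x_i$ be the average of $x$ over the neighbours of $i$. Define matrices $\Omega$, $U_i$ and $U$ by

$$(\Omega z)_i=p_i^{-1/2}(x_i-\bar x_i),\qquad z^\top U_iz=p_i\sum_{j\sim i}(x_j-\bar x_i)^2,\qquad U=\sum_iU_i.$$

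Since $p_i\sum_{j\sim i}(x_i-x_j)^2=(\Omega z)_i^2+z^\top U_iz$, we have

$$L(Bu)=\Omega^\top\operatorname{diag}(u)\,\Omega+\sum_iu_iU_i,\qquad N=\Omega^\top\Omega+U. \tag{12}$$

Harmonic functions are constant on connected components, so $\ker\Omega=\ker N$.

Write $Y\approx Y'$ if $\|Y-Y'\|_F^2=O(n/D)$. The diagonal entries of $\Omega$ are $(1+\beta_i)^{-1/2}$, and the other entries of each row have squared sum at most $1/D$. Hence, for uniformly bounded $u$,

$$\Omega^\top\operatorname{diag}(u)\,\Omega+\gamma U\approx\operatorname{diag}\Big(\frac{u_i+\gamma\beta_i}{1+\beta_i}\Big). \tag{13}$$

We note that if $Y\approx Y'$ and the eigenvalues of $Y'$ exceed a positive constant, then $Y$ has $O(n/D)$ negative eigenvalues.

Let $W=L(h)$ and $\Psi(\Gamma)=\mathbb E_h[W\Gamma W]$. The map $\Psi$ is monotone, and it depends only on the restriction of the form $\Gamma$ to $\mathcal V$. The covariance of $h$ is at most $I$. Since $h$ has zero sum at each vertex, $(Wz)_i=-n_i^{-1/2}\sum_{j\sim i}h_{ij}(x_j-\bar x_i)$. Thus, for $\Gamma\succeq0$ and diagonal $\Theta\succeq0$,

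$$\Psi(\Gamma)\preceq L(\ell(\Gamma)),\qquad\Psi(\Theta)\preceq\sum_i\frac{\Theta_{ii}}{1+\beta_i}U_i. \tag{14}$$

*Step 2: reinforcing sparse cuts.* The matrix $N$ may have very small eigenvalues on $\mathcal V$. We compensate by adding edge weights of negligible norm. (A different reweighting is used to restore concentration in [7].)

Choose $\Lambda$ with $\Lambda/\ln^3n\to\infty$ and $\Lambda=o(D)$. Let $f'(s)=(1/s-2)_+$, so that $f$ is bounded above. Let $c\ge0$ maximize

$$\Lambda\operatorname{tr}f\big(L(\omega+c)|_{\mathcal V}\big)-\tfrac12\|c\|^2.$$

Put $M=L(\omega+c)$, and $Z=f'(M)$ on $\mathcal V$. Since $\ell(Z)\ge0$, the optimality conditions give the first of the relations

$$c=\Lambda\,\ell(Z),\qquad0\preceq Z\preceq M^{-1}\preceq2I+Z. \tag{15}$$

As $M\succeq N$, at most $8n/D$ eigenvalues of $M$ are below $\frac12$. Therefore

$$\|c\|^2=\Lambda\operatorname{tr}(ZL(c))\le\Lambda\operatorname{tr}(ZM)\le8\Lambda n/D=o(n).$$

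*Step 3: concentration relative to $M$.* We have $\|U_i\|\le1/D$ and $U_i\preceq p_i\sum_{e\ni i}a_ea_e^\top$. Conjugate this last sum by $Z^{1/2}$. By Eq. (15), the edges with $c_e\le\sqrt\Lambda\,p_i$ contribute trace at most $\Lambda^{-1/2}$. The other edges contribute at most $\Lambda^{-1/2}Z^{1/2}MZ^{1/2}\preceq\Lambda^{-1/2}I$. It follows that

$$\|M^{-1/2}U_iM^{-1/2}\|\le2\|U_i\|+\|Z^{1/2}U_iZ^{1/2}\|\le2/D+2\Lambda^{-1/2}.$$

Since $U\preceq M$, fact (H) gives whp

$$\sum_i(t_i-\mu_i)U_i\succeq\gamma U-\eta M. \tag{16}$$

Next we estimate the parameters in (F) for $M^{-1/2}WM^{-1/2}$. Eqs. (14) and (15) give $\Psi(M^{-1})\preceq L(2\omega+c/\Lambda)\preceq2M$, so $\sigma^2\le2$.

The parameter $v^2$ is the maximum of $\|M^{-1/2}L(q)M^{-1/2}\|_F^2$ over unit vectors $q\in\ker B^\top$. For such $q$ the matrix $L(q)$ has zero diagonal, so $\|L(q)\|_F^2\le2/D$. Work in an eigenbasis of $M$, and use $1/s\le2f'(s)$ for $s\le\frac14$. This gives

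$$\|M^{-1/2}L(q)M^{-1/2}\|_F^2\le16\|L(q)\|_F^2+4\operatorname{tr}\big(ZL(q)M^{-1}L(q)\big).$$

With $\omega'=\omega+c$, the last trace equals $q^\top(A\circ P)q$, where $\circ$ is the entrywise product and

$$A_{ee'}=\frac{a_e^\top Za_{e'}}{\sqrt{\omega'_e\omega'_{e'}}},\qquad P_{ee'}=\sqrt{\omega'_e\omega'_{e'}}\ a_e^\top M^{-1}a_{e'}.$$

Here $A\succeq0$, $A_{ee}\le1/\Lambda$, and $P$ is an orthogonal projector. The Schur product theorem gives $A\circ P\preceq A\circ I\preceq I/\Lambda$, so $v^2=O(1/\Lambda)$.

Let $\Gamma$ be positive definite on $\mathcal V$ and independent of $h$. Applying (F) with $M^{1/2}\Gamma M^{1/2}$, we find that whp

$$W\preceq\Gamma^{-1}+\Psi(\Gamma)+\eta M. \tag{17}$$

It remains to choose $\Gamma$.

*Step 4: a positive semidefinite form.* By Eq. (13), the deterministic matrix

$$Y=\Omega^\top\operatorname{diag}(\eta-\gamma\beta'_i)\,\Omega+\gamma U$$

has $O(n/D)$ negative eigenvalues. It vanishes on $\ker\Omega$, so $Y=\Omega^\top Y'\Omega$ for a symmetric $Y'$ supported on the range of $\Omega$, and $Y'\succeq-3\gamma I$. Let $F$ be the negative part of $Y'$. Then $0\preceq F\preceq3\gamma I$ and $\operatorname{rank}F=O(n/D)$. The set $V_0=\{i\mid F_{ii}>D^{-1/2}\}$ therefore has $o(n)$ elements.

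Put $t'=t+\eta\mathbf 1+4\gamma\mathbf 1_{V_0}$. Let $\mu'_i=1/(4\gamma)$ on $V_0$ and $\mu'_i=\mu_i$ elsewhere. Then

$$Q:=\Omega^\top\operatorname{diag}(t')\,\Omega+\gamma U\succeq\Omega^\top\big(\operatorname{diag}(\mu')^{-1}-F\big)\Omega.$$

The expectation of $F^{1/2}\operatorname{diag}(\mu')F^{1/2}$ is at most $0.9I$. By (H) with $\tau=D^{-1/2}$, this matrix is at most $I$ whp. Equivalently $F\preceq\operatorname{diag}(\mu')^{-1}$, and hence $Q\succeq0$ whp.

*Step 5: the choice of $\Gamma$.* On this event, take $\Gamma=(Q+\eta M)^{-1}$. By Eq. (15), $\Gamma\preceq(2I+Z)/\eta$.

Let $\Theta$ be diagonal, with $\Theta_{ii}=(1+\beta_i)/(t_i+\gamma\beta_i)$. These entries are positive and uniformly bounded. Eq. (14) gives $\Psi(\Theta)\preceq\sum_i\mu_iU_i$. By Eq. (13), the matrix $Q-\Theta^{-1}/(1+\eta)$ has $O(n/D)$ negative eigenvalues.

If $u\in\mathcal V$ satisfies $u^\top\Gamma u>(1+\eta)u^\top\Theta u$, then $z=\Gamma u$ satisfies

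$$\frac{z^\top\Theta^{-1}z}{1+\eta}\ge2z^\top u-(1+\eta)u^\top\Theta u>u^\top\Gamma u\ge z^\top Qz.$$

So the form $\Gamma-(1+\eta)\Theta$ on $\mathcal V$ has $O(n/D)$ positive eigenvalues. Let $Z'$ be the positive part of the form $\Gamma-(1+\eta)\Theta-Z/\eta$ on $\mathcal V$. It has rank $O(n/D)$ and norm at most $2/\eta$. Thus $0\le\ell(Z')\le2\omega/\eta$, and

$$\|\ell(Z')\|^2\le(2/\eta)\operatorname{tr}(NZ')=o(n).$$

Eq. (14) now yields

$$\Psi(\Gamma)\preceq\sum_i\mu_iU_i+\eta C_0M+L\big(\ell(Z/\eta+Z')\big).$$

By Eqs. (12) and (16), $Q+\sum_i\mu_iU_i\preceq L(Bt')+\eta M$. Substituting both bounds into Eq. (17) gives $W\preceq L(Bt+y)$, where

$$y=B(t'-t)+(3+C_0)\,\eta\,(\omega+c)+\ell(Z/\eta+Z').$$

Finally $\|y\|\le(4+C_0)\eta\sqrt{2n}+o(\sqrt n)$, and $\eta$ is arbitrary. □

### 2.3 The norm of the certificate

We now prove the upper bound in Theorem 2. For a regular graph we would take $\mu_i=\mu(\zeta_i)$ and $t_i=r(\zeta_i)-\zeta_i$. In general we rescale at each vertex.

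Let $s_i=\beta_i-1$ and $s'_i=\beta'_i-1$. Let $\theta_i$ be the positive solution of

$$(\alpha+\gamma)\theta_i-(\alpha-\gamma)/\theta_i=\gamma(2+s'_i).$$

Put $\mu_i=\mu(\zeta_i)/\theta_i$ and $t_i=1/\mu_i-\gamma\beta'_i$. Then $\mathbb Et_i=\mathbb E\mu_i+\gamma$. Writing $\theta_i=1+\phi_i$ and $\mathbb Et_i=\alpha+\psi_i$, we have

$$\psi_i=(\alpha+\gamma)\phi_i-\gamma s'_i=-(\alpha-\gamma)\phi_i/\theta_i. \tag{18}$$

Hence $\phi_i$ has the sign of $s_i$, while $\psi_i$ has the opposite sign, and

$$|\phi_i|+|\psi_i|\le\gamma|s'_i|\le|s'_i|/4.$$

Since $-1\le s'_i\le2$, we get $\theta_i\in[\frac34,\frac32]$ and $\psi_i\le\gamma$. In particular $\gamma\,\mathbb E\mu_i\le\alpha\gamma\le\frac14$.

By Lemma 1, $\operatorname{Var}(\zeta_i+t_i)\le\operatorname{Var}r-4\alpha\gamma\phi_i+\phi_i^2$. Also

$$\|B\,\mathbb Et\|^2\le\sum_i\big[\alpha^2(2+s_i)+2\alpha\psi_i(2+s_i)+2\psi_i^2\big].$$

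Eq. (18) implies $2\psi_i-2\gamma\phi_i=-\gamma s'_i-\psi_i\phi_i$. Adding the variances to $\|B\,\mathbb Et\|^2$, we obtain

$$\mathbb E\|B(\zeta+t)\|^2-\kappa n\le\sum_i\big[(\alpha^2-2\alpha\gamma)s_i+2\alpha\gamma(s_i-s'_i)+2\alpha\psi_i(s_i-\phi_i)+\phi_i^2+2\psi_i^2\big].$$

We have $\alpha^2-2\alpha\gamma\ge\frac12$ and $2\alpha\gamma(s_i-s'_i)\le\frac12(s_i-2)_+\le s_i^2/16$. We also have $\psi_i(s_i-\phi_i)\le0$ and $\phi_i^2+2\psi_i^2\le s_i^2/8$. By Eq. (4), the sum is at most $-\iota/2+3\iota/8=-\iota/8$.

To apply Lemma 3, clip $\mu_i$ to $[1/C_0,C_0]$, recompute $t_i$ from the clipped value, and add $\epsilon$ to $t_i$. Both $\mu$ and $\mu^{-1}$ are square-integrable. So for large $C_0$ the hypotheses of the lemma hold, and each $t_i$ has moved by at most $2\epsilon$ in $L^2$.

Whp we then have $L(h+B\zeta)\preceq L(B(\zeta+t)+y)$. By Cauchy–Schwarz, the exceptional event contributes $o(\sqrt\delta)$ to $\mathbb E\|\Pi g\|$. Eqs. (3) and (8) give

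$$\sqrt{\delta-1}\le\sqrt{\kappa n-\iota/8}+4\epsilon\sqrt n+o(\sqrt n+\sqrt\delta).$$

Since $\epsilon$ is arbitrary, Theorem 2 is proved. □

## 3 Applying the estimate to the projected formulations

For the SDP, the passage from $\delta$ to the threshold is a standard use of Gordon's inequalities.

**Proposition 4.** *For every graph and all $u,\tau>0$, each of the following holds with probability at least $1-e^{-u^2/2}$.*

*(a) If $(\sqrt k+u)^2<\delta-1$, then $T$ is blind for the SDP.*

*(b) If $b\ne0$ is given and $\sqrt{k-1}>(1+1/\tau)(\sqrt\delta+1)+u$, then every solution of Eq. (2) has error less than $\tau\|b\|$.*

*Proof.* (a) By (G2), $T\mathcal E=\mathbb R^k$, so Eq. (2) is feasible for every $b$. Take $0\ne v\in\mathcal E$ and $v'\in\mathcal E$ with $Tv'=-Tv$. The nonzero vector $v+v'$ lies in $\mathcal E\cap\ker T$, and any positive multiple of it can be added to a solution.

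(b) If $v\in\mathcal E$ and $\|v-b\|\ge\tau\|b\|$, then

$$\frac{\langle g,v-b\rangle}{\|v-b\|}\le\Big(1+\frac1\tau\Big)\|\Pi g\|+\frac{|\langle g,b\rangle|}{\tau\|b\|}.$$

Apply (G3) to the closure of the set of these directions $(v-b)/\|v-b\|$. □

For Eq. (1) we need exact solutions in a dimension that does not grow with $n$. Let $R$ be the derivative of $\ell$ at a point $x^0$, so that $\ell(x^0+z)=\ell(x^0)+Rz+\ell(z)$.

**Lemma 5.** *Let $H$ be compact and convex. Suppose that $TRH\supseteq\frac n2\mathbb B$, and that $\|T\ell(z)\|\le12n$ on $H$. Then*

$$T\ell(x^0+H/48)\supseteq T\ell(x^0)+\tfrac n{192}\mathbb B.$$

*Proof.* Let $\|q\|\le n/192$. The correspondence

$$z\mapsto\{z'\in H\mid TRz'=48q-T\ell(z)/48\}$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $z$. For this point, $T\ell(x^0+z/48)=T\ell(x^0)+q$. □

We use the lemma together with two observations. First, suppose that $T\ell(\mathcal X)$ contains a neighbourhood of $0$ and that $\inf_{\mathcal X}\|\ell\|>0$. Then $T$ is blind. Indeed, for large $\lambda$ we can choose $x\in\mathcal X$ with $T\ell(x)=Tb/\lambda^2$, and $\lambda x$ solves Eq. (1).

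Second, call $x$ *small* if $\|x_i\|^2\le p_i$ for all $i$. For small $x$ and $x'$,

$$\big\|(\langle x_i-x_j,\,x'_i-x'_j\rangle)_{\{i,j\}\in E}\big\|\le2\|B\mathbf 1\|\le\sqrt{8n}. \tag{19}$$

**Theorem 6.** *Assume $D/\ln^3n\to\infty$, and fix $\epsilon\in(0,1)$.*

*(a) Let $k\ge(\kappa+\epsilon)n$, and let $b\ne0$ be given. Whp every solution of Eq. (2), and hence every solution of Eq. (1) in every dimension, has error at most*

$$(1+o(1))\,\frac{\sqrt{\kappa n}}{\sqrt k-\sqrt{\kappa n}}\,\|b\|.$$

*(b) Let $\iota=o(n)$ and $k\le(\kappa-\epsilon)n$. Whp $T$ is blind in every dimension $K\ge\mathcal C/\epsilon^2$.*

*Proof.* Part (a) follows from Theorem 2 and Proposition 4(b), with $u=n^{1/4}$.

In part (b) we have $\delta=(\kappa+o(1))n$. By (G1) and (G2), whp

$$\|Tv\|\le4\sqrt n\,\|v\|\quad\text{for all }v\in\mathcal E,\qquad\quad T(\mathcal E\cap\mathbb B)\supseteq\tfrac14\epsilon\sqrt n\,\mathbb B. \tag{20}$$

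We first cover a ball using $400$ coordinates. Choose a uniformly random colouring $\chi:V\to\{1,\dots,400\}$, independently of $T$, and put

$$\beta_{is}=\sum_{j\sim i,\ \chi(j)=s}p_ip_j.$$

This has mean $\beta_i/400$ and variance at most $1/D$. Call $i$ *good* if $\frac1{800}\le\beta_{is}\le\frac1{200}$ for all $s$. By Eq. (4) and Chebyshev's inequality, we can fix $\chi$ so that all but $o(n)$ vertices are good.

Let $x^0_i=\sqrt{p_i}\,\mathbf e_{\chi(i)}$. Let $H$ consist of the points $z_i=\sqrt{p_i}\,u_i$, where $\|u_i\|\le1$, $u_{i,\chi(i)}=0$, and $u_i=0$ unless $i$ is good. Then

$$(Rz)_{ij}=-2\sqrt{p_ip_j}\,(u_{i,\chi(j)}+u_{j,\chi(i)}),\qquad\|Rz\|^2\le8\sum_{i,s}\beta_{is}u_{is}^2\le n/25.$$

In $\langle g,Rz\rangle$, the $399$ free entries of a good vertex have independent Gaussian coefficients of variance at least $1/200$. Each good vertex thus contributes at least $\sqrt{398/200}$ to the width, so $w(RH)\ge n$ for large $n$. As $k\le3n$, (G2) gives $TRH\supseteq\frac n2\mathbb B$ whp. By Eqs. (19) and (20), Lemma 5 applies.

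We next move this ball over the origin with Barvinok's naive algorithm (see [10]). By Eqs. (19) and (20), there is $X\succeq0$ with

$$T\ell(X)=-T\ell(x^0),\qquad\|\ell(X)\|\le48\sqrt n/\epsilon.$$

Let $x'$ have $K'$ independent $\mathsf N(0,X/K')$ columns. Then $\ell(x')$ is an average of $K'$ independent vectors of $\mathcal E$, each with mean $\ell(X)$ and mean squared norm $3\|\ell(X)\|^2$. So, for fixed $T$,

$$\mathbb E\|T\ell(x')+T\ell(x^0)\|^2\le48n\|\ell(X)\|^2/K'\le48^3n^2/(\epsilon^2K').$$

For a suitable $K'=O(\epsilon^{-2})$, some $x'$ therefore has $\|T\ell(x')+T\ell(x^0)\|<n/192$.

Let $\mathcal X=\{(x,x')\mid x\in x^0+H/48\}$, a set of realizations in dimension $400+K'$. Since $\ell(x,x')=\ell(x)+\ell(x')$, the set $T\ell(\mathcal X)$ contains a neighbourhood of $0$. Any edge whose ends have different colours has length bounded away from zero on $\mathcal X$. Hence $T$ is blind in this dimension, and so in all higher ones. □

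### 3.1 Arbitrary graphs and arbitrary projectors

A linear number of constraints is necessary without any assumption on the degrees or the dimension.

**Theorem 7.** *There is a universal $c>0$ with the following property. For every graph without isolated vertices and every $k\le cn$, with probability at least $1-3e^{-cn/2}$, the matrix $T$ is blind in every dimension $K\ge1$.*

*Proof.* It suffices to treat $K=1$. Take a maximum cut, so that at least half of the edges at each vertex cross it. Let $x_i^0=\pm\sqrt{p_i}$ according to the side of $i$, and let $H=\prod_i[-\sqrt{p_i},\sqrt{p_i}]$. Then

$$w(RH)=\sum_i2\sqrt{p_i}\ \mathbb E\Big|\sum_{j\sim i}g_{ij}(x^0_i-x^0_j)\Big|\ge2n/\sqrt\pi.$$

By Eq. (19), $RH$ has radius at most $\sqrt{32n}$ and $\ell(H)$ has radius at most $\sqrt{8n}$.

The bilinear form $z^\top L(g)z'$ attains its maximum over $H\times H$ at one of $4^n$ pairs of corners. Using Eq. (19) again,

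$$w(\ell(H))\le\sqrt{8n}\,\sqrt{2n\ln4}\le5n.$$

Take $u=\sqrt{cn}$ with $c$ small. Apply (G2) to $RH$, and (G1) to $\ell(H)$ and to $\{\ell(x^0)\}$. The hypotheses of Lemma 5 hold, and $\|T\ell(x^0)\|<n/192$. Edges of the cut have length bounded away from zero on $x^0+H/48$, so $T$ is blind. □

For large $k/n$, Theorem 6(a) gives relative error $O(\sqrt{n/k})$. As a bound valid in all dimensions, this order cannot be improved, even by choosing $T$ after seeing the instance.

**Proposition 8.** *Let $n$ be even and $n\le k\le n^2/10$. Consider the complete bipartite graph $K_{n/2,n/2}$ with $b=2\cdot\mathbf 1$, which is realizable on the line. For every $k\times m$ matrix $T$, Eq. (1) has a solution in dimension $\lceil4k/n\rceil+1$ with error at least $\sqrt{n/(20k)}\,\|b\|$.*

*Proof.* Let $q=\lceil4k/n\rceil$, so that $q\le5k/n\le n/2$. Place the vertices of one side at $\mathbf e_1,\dots,\mathbf e_q$, with at least $n/(4q)$ at each point. Place each vertex $j$ of the other side at $(u_j,\sqrt{1-\|u_j\|^2})$, where $u_j\in\mathbb R^q$ and $\|u_j\|\le1$.

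The entries of $\ell-b$ are the numbers $-2u_{js}$. So Eq. (1) consists of $k$ homogeneous linear equations in $u$. Take an extreme point of the resulting compact convex set. At most $k/q\le n/4$ of its blocks have $\|u_j\|<1$, since otherwise these blocks could be perturbed in both directions. Hence $\|\ell-b\|^2\ge n^2/(4q)$, whereas $\|b\|^2=n^2$. □

## 4 Practical assessment

Solving Eq. (7) with a five-point Gauss–Hermite rule gives $\alpha\approx1.06$, $\gamma\approx0.10$ and $\kappa\approx2.63$. These values are not certified, and no proof uses them.

Eq. (5) and Proposition 4(a) are not asymptotic. Table 1 applies them to the six largest instances tested in [8].

| Instance | $n$ | $k$ | $\sqrt{n/4-1}-\sqrt k$ exceeds |
|---|---|---|---|
| `100d` | 488 | 57 | 3.4 |
| `water` | 648 | 60 | 4.9 |
| `3al1` | 678 | 87 | 3.6 |
| `1hpv` | 1629 | 93 | 10.5 |
| `il2` | 2084 | 45 | 16.0 |
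| `1tii` | 5684 | 70 | 29.3 |

Table 1: Instance sizes from [8], and admissible values of $u$ in Proposition 4(a).

For a dense Gaussian $T$ of these sizes and any graph without isolated vertices, the projected SDP is blind with probability above $0.99$. This is compatible with the results reported in [8], whose method also minimizes a trace and ends with a local solve of the unprojected problem. Theorem 7 shows that the a priori bound on the projected solution, used in the proof of [8, Thm. 1], cannot be dropped.

We have not found the exact constant for a small fixed dimension such as $K=3$. When $D/\ln^3n\to\infty$, Theorems 6(a) and 7 place that transition between $cn$ and $(\kappa+o(1))n$. The sharp constants for bounded degree and for sparse projectors are also left open.
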